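# Limits of the coherency criterion for organizing noisy matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavish and Coifman organize a matrix by a pair of partition trees, and rank tree pairs by the $\ell_p$ norm of the tensor Haar coefficients. They ask for procedures that minimize this coherency criterion. We study what an exact minimizer over balanced binary trees returns on a large $N\times N$ matrix with independent standard Gaussian noise. For a two-class checkerboard with entries $\pm\theta$, and for $2/3\le p<2$, we find three regimes, separated up to logarithmic factors by $\theta=N^{-1/4}$ and $\theta=N^{(1-p)/(2p)}$. In the first, neither optimal tree is correlated with the classes. In the third, both recover them. In between, exactly one tree recovers its classes and the other is asymptotically uncorrelated with its own. For $p=1$ this failure persists whenever $\theta=o(1/\log N)$, although singular vectors succeed once $\theta\gg N^{-1/2}$. We also treat nondegenerate Mixed-Hölder signals of exponent above $1/4$, with Hölder rows and columns, at a fixed noise level. For these, the $\ell_1$-optimal trees have resolution no better than $N^{-1/8-o(1)}$.

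## 1. Introduction

A coherent organization of a matrix, as introduced by Gavish and Coifman [7], consists of a tree on the columns and a tree on the rows in whose metrics the matrix is Mixed Hölder. Their approximation, sampling and decomposition theorems take the trees as given. For choosing the trees they propose a coherency criterion, and they leave open the problem of finding procedures that are optimal for it [7, §§1.3, 4, 8].

We ask how much a solution of that problem could achieve. On noisy data, exact minimization can be polynomially worse than sorting the rows and columns by elementary statistics. This limitation is independent of computing time. We describe it in the two settings that motivate [7].

### 1.1. The criterion in data analysis

The simplest data matrix with structure on both axes has two equal classes of columns and two equal classes of rows:
$$M(x,y)=\theta\,u(x)v(y)+Z(x,y).\tag{1}$$
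Here $u,v$ are sign vectors of length $N$ with sum zero, $\theta>0$, and $Z$ has independent standard Gaussian entries. Since $\|Z\|_{\rm op}=O(\sqrt N)$ with high probability, the leading singular vectors recover all but $o(N)$ of the labels, up to a global sign, when $\theta\sqrt N\to\infty$.

The coherency criterion is used to assess organizations of such data, and has been suggested as a stopping rule [7, 10]. It is a best-basis criterion in the tradition of Coifman and Wickerhauser [4]. A basis selected from noisy data is known to adapt to the noise, and Donoho and Johnstone [6] and Krim, Tucker, Mallat and Donoho [9] designed selection rules for denoising with this in mind. Those works concern estimation risk. Our question is whether the selected trees describe the signal. We know of no earlier theorem on this question for the criterion of [7].

### 1.2. The criterion in numerical analysis

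A second aim of [7] is to recover unknown source and receiver geometries from an interaction matrix, such as $S(x,y)=|x-y|^{-1}$. Here one hopes that small folders consist of nearby points, so that averaging over them changes $S$ very little.

For grids in two separated cubes of $\mathbb R^3$, averaging over the small folders of the geometric trees gives a root mean square error of at most $N^{-1/3+o(1)}$. We will see that, after Gaussian noise of any fixed positive variance is added, the $\ell_1$-optimal trees give at least $N^{-1/8-o(1)}$. The same lower bound holds for $S(x,y)=xy$, where sorting the noisy rows and columns by their sums gives $N^{-1/2+o(1)}$.

### 1.3. Overview and main results

Let $M:X\times Y\to\mathbb R$ with $\#X=\#Y=N$. Write $\Psi_T$ for the tensor Haar basis of a pair $T=(T_X,T_Y)$ of balanced binary trees, as defined in §2.

**Definition 1.** The *coherency criterion* is
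$$F(T;M)=\sum_{\psi\in\Psi_T}|\langle M,\psi\rangle|^p .$$
A pair is *optimal* if it minimizes $F(\,\cdot\,;M)$.

We take $2/3\le p<2$. This is the range in which the exponent $\alpha=1/p-1/2$ of the decomposition theorem of [7] lies in $(0,1]$. Our main result, Theorem 3, describes all optimal pairs for the model (1). Up to logarithmic factors it reads as follows.

| Signal strength | Optimal trees |
|---|---|
| $\theta\ll N^{-1/4}$ | Both are uncorrelated with the classes. |
| $N^{-1/4}\ll\theta\ll N^{(1-p)/(2p)}$ | One recovers its classes; the other is uncorrelated. |
| $\theta\gg N^{(1-p)/(2p)}$ | Both recover their classes. |

The middle regime occurs even though the model and the criterion are symmetric in rows and columns. For $p<1$ it includes matrices whose signal exceeds the noise level by a power of $N$.

The exponents have a simple explanation when $p=1$. Fitting a tree to the noise lowers the criterion by roughly $N^{3/2}$. Two wrong trees raise it by roughly $\theta^2N^2$. A single wrong tree raises it by only $\theta N^{3/2}$, because the other tree still confines the signal to $N$ coefficients.

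The difficulty is to prove that a tree cannot fit the noise optimally and respect the classes as well. We do this without evaluating the minimum. We show that the near-minimizers for pure noise have only $e^{o(N)}$ substantially different fine structures, too few for any of them to agree with a given labeling.

The first step perturbs the noise by an independent copy. For Gaussian fields this argument appears in Ding, Eldan and Zhai [5, Lemma 2.3], in a line of work begun by Chatterjee [2]; see also [3] on near-optimal sets. Our objective is not a Gaussian field, so we apply the argument to its gradients and then show that the gradients determine the trees.

In §2 and §3 we collect facts about trees and noise. In §4 we study near-minimizers. In §5 we treat the model (1), and in §6 smooth signals. All results are asymptotic, and we have not optimized the powers of the logarithm.

## 2. Basics I: Trees, cells and overlaps

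Throughout, $N$ tends to infinity along powers of two. We fix $p\in[2/3,2)$ and a balance parameter $B\in(0,1/3]\cup\{1/2\}$, and put
$$\Lambda=\log N,\qquad K=\lceil\Lambda^8\rceil,\qquad a=\max\Big\{1,\frac1{2p-1}\Big\}\le3,\qquad \Delta=N^{3/2}\Lambda^{-a}.$$
Positive constants $c,C$ may depend on fixed parameters, but not on $N$. "With high probability" means with probability tending to one. Inner products and norms are Euclidean. The normalization in [7] multiplies $F$ by a constant and has the same minimizers.

### 2.1. Trees and Haar bases

A *tree* on $X$ is obtained by starting from the folder $X$ and splitting each nonsingleton folder $I$ into two subfolders, each with at least $B\cdot\#I$ points. It is *dyadic* if every split is into halves. Thus $B=1/2$ permits only dyadic trees, and every $B$ permits them.

There are $(2N-3)!!\le N^N$ binary trees on $N$ labeled points. Hence there are at most $e^{2N\Lambda}$ tree pairs.

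Each nonsingleton folder $I$ has a *Haar function* $h$. This is the unit vector supported on $I$ that is constant on both subfolders and has sum zero [8]. We identify $h$ with $-h$. It satisfies
$$\|h\|_\infty^2\le (B\cdot\#I)^{-1}.\tag{2}$$
The Haar functions and the normalized constant form an orthonormal basis. The basis $\Psi_T$ is the tensor product of the bases of $T_X$ and $T_Y$.

For $x\ne x'$, let $\rho_X(x,x')=\#I/N$, where $I$ is the smallest folder containing both. A function $f$ is *$(C,\alpha)$-Hölder* if $|f(x)-f(x')|\le C\rho_X(x,x')^\alpha$. A matrix $S$ is *$(C,\alpha)$-Mixed Hölder* if
$$|S(x,y)-S(x',y)-S(x,y')+S(x',y')|\le C\rho_X(x,x')^\alpha\rho_Y(y,y')^\alpha .$$

### 2.2. Cells and overlaps

For $1\le k<N$, the *$k$-cells* of a tree are its maximal folders with at most $k$ points. They partition $X$, and each has more than $Bk$ points. Let $P_k$ be the orthogonal projection that averages over $k$-cells. Call a Haar function *$k$-small* if its folder has at most $k$ points. For a sign vector $u$,
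$$N-\|P_ku\|^2=\sum_{h\ k\text{-small}}\langle u,h\rangle^2,\tag{3}$$
and each term on the right is at most $k$.

**Definition 2.** The *overlap* of $T_X$ with $u$ is $\omega(T_X,u)=\|P_Ku\|^2/N\in[0,1]$.

The overlap is near one when $u$ is nearly constant on the $K$-cells. When it is near zero, the two signs are almost evenly mixed in most $K$-cells. The same then holds for every coarser partition.

Let $D_k(T_X,T_X')$ be the number of $k$-small Haar functions that belong to exactly one of the two trees. If $P_k,P_k'$ are the two projections, (3) gives
$$\big|\,\|P_ku\|^2-\|P_k'u\|^2\big|\le k\,D_k(T_X,T_X').\tag{4}$$

### 2.3. Aligned pairs

Fix a dyadic reference pair $T^0$ and levels $\ell,s\ge0$ with $2^\ell,2^s\le N^{2/3}$. The root has level $0$. We call the level-$\ell$ folders of $T_X^0$ and the level-$s$ folders of $T_Y^0$ *bins*.

**Definition 3.** A pair is *aligned* if its trees agree with $T_X^0$ through level $\ell$ and with $T_Y^0$ through level $s$. For a constant $A$, it is *$A$-nearly aligned* if, in each tree, at most $AN/K$ points lie in $K$-cells that meet more than one bin.

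**Lemma 1.** *For fixed $A$ and large $N$, every $A$-nearly aligned pair can be turned into an aligned pair by changing $O(N/K)$ Haar functions of each tree.*

*Proof.* We build a tree on each bin, and join these trees as in $T^0$. Start from the $K$-cells contained in the bin, with their subtrees.

If $B=1/2$, all cells have the same size, a power of two. Group the remaining points of the bin into sets of that size and complete the tree dyadically.

If $B\le1/3$, repeatedly join two pieces of equal size at most $K$. When this is no longer possible, the pieces of size at most $K$ have distinct sizes, so they hold at most $K^2$ points. Discard them. The other pieces have sizes in $(K,2K]$. Discard one of these too, if there is one.

More than $K$ points of the bin are now uncovered. Divide them into new pieces with sizes in $[K,2K]$, and give each a tree by splitting as evenly as possible.

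Any family of two or more pieces with sizes in $[K,2K]$ splits into two subfamilies, each holding at least a third of the points. If the largest piece holds at least a third, take it alone, since it holds at most two thirds. Otherwise add pieces until a third is first reached. Repeated splitting gives a tree on the bin.

In total we discarded at most $N^{2/3}(K^2+2K)=o(N/K)$ points. In both cases the retained cells cover $N-O(N/K)$ points, and there are at most $N/(BK)$ of them. A cell with $m$ points carries $m-1$ Haar functions, so $N-O(N/K)$ Haar functions are retained. ∎

## 3. Basics II: The criterion in Gaussian noise

From now on $M=S+Z$, with $S$ deterministic and $Z$ a standard Gaussian matrix. The letters $z,z'$ denote independent standard Gaussian scalars. We use three standard facts [1].

* **(G1)** If $\mathbb E\xi=0$ and $\mathbb E[\xi^2e^{\lambda_0|\xi|}]\le V$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2V}$ for $|\lambda|\le\lambda_0$. This follows from $e^x\le1+x+x^2e^{|x|}$.
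* **(G2)** An $L$-Lipschitz function of $Z$ has variance at most $L^2$. It deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2L^2)}$.
* **(G3)** (Sudakov's inequality.) If $G_1,\dots,G_m$ have pairwise distances at least $r$, then $\mathbb E\max_i\langle G_i,Z\rangle\ge cr\sqrt{\log m}$.

For each fixed $T$, the coefficients of $Z$ in $\Psi_T$ are independent standard Gaussians.

### 3.1. The contribution of the noise

**Lemma 2.** *With high probability, for all pairs $T,T'$,*
$$|F(T;Z)-F(T';Z)|\le C\big(\sqrt{nN\Lambda}+N\Lambda\big),\qquad n=\#(\Psi_T\setminus\Psi_{T'}).$$

*Proof.* After common terms are canceled, each side is a sum of $n$ independent copies of $|z|^p$. By (G1) and Markov's inequality, such a sum deviates from its mean by more than $C(\sqrt{nr}+r)$ with probability at most $2e^{-r}$. Take $r=5N\Lambda$ and sum over the at most $e^{4N\Lambda}$ choices of $T,T'$. ∎

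### 3.2. The contribution of the signal

Define
$$\kappa(b)=\mathbb E|b+z|^p-\mathbb E|z|^p,\qquad \operatorname{cost}(T)=\sum_{\psi\in\Psi_T}\kappa(\langle S,\psi\rangle).$$
The function $\kappa$ is smooth and even. It is positive for $b\ne0$, because $\mathbb P(|b+z|\le r)<\mathbb P(|z|\le r)$ for all $r>0$. Moreover $\kappa''(0)=p\,\mathbb E|z|^p>0$, and $\kappa(b)/|b|^p\to1$ at infinity. Therefore
$$c\min(b^2,|b|^p)\le\kappa(b)\le C\min(b^2,|b|^p).\tag{5}$$

**Lemma 3.** *With high probability, for every pair $T$,*
$$|F(T;M)-F(T;Z)-\operatorname{cost}(T)|\le\tfrac12\operatorname{cost}(T)+CN\Lambda .$$

*Proof.* Put $U=|b+z|^p-|z|^p$. We claim that
$$\mathbb Ee^{\lambda(U-\kappa(b))}\le e^{C\lambda^2\kappa(b)}\qquad(|\lambda|\le1/2).\tag{6}$$

Suppose $|b|\le1$. Then $|U|\le C|b||z|^{p-1}$ when $|z|\ge2|b|$, and $|U|\le C|b|^p$ otherwise. In both cases $|U|\le C(1+|z|)$. Since $p>1/2$,
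$$\mathbb E[U^2e^{|U|}]\le Cb^2+C|b|^{2p+1}\le Cb^2 .$$
Subtracting $\kappa(b)=O(b^2)$ from $U$ preserves this bound, so (G1) gives (6).

Suppose $|b|>1$. Write $U=|b|^p+U_1+U_2$, where $U_1=p\operatorname{sgn}(b)|b|^{p-1}z$ if $p>1$, and $U_1=0$ if $p\le1$. Then $|U_2|\le C|z|^p$. This follows from the Hölder continuity of the derivative of $|x|^p$ in the first case, and of $|x|^p$ itself in the second. The variable $U_1$ is centered Gaussian with variance at most $4|b|^p$. Cauchy–Schwarz, together with (G1) for $U_2-\mathbb EU_2$, gives (6).

Fix a small constant $\lambda>0$. By (6) and independence, the left side in the lemma exceeds $\frac12\operatorname{cost}(T)+r$ with probability at most
$$2\exp\big((C\lambda^2-\lambda/2)\operatorname{cost}(T)-\lambda r\big)\le2e^{-\lambda r}.$$
Take $r=3N\Lambda/\lambda$ and sum over $T$. ∎

Consequently, with high probability, every optimal pair $T^*$ and every pair $T$ satisfy
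$$F(T^*;Z)+\tfrac12\operatorname{cost}(T^*)\le F(T;Z)+\tfrac32\operatorname{cost}(T)+CN\Lambda.\tag{7}$$
Lemma 2 with $n\le N^2$ then gives
$$\operatorname{cost}(T^*)\le3\operatorname{cost}(T)+CN^{3/2}\Lambda^{1/2}.\tag{8}$$

## 4. Overfitting

Fix $T^0,\ell,s$ as in §2.3, and a sign vector $u$ on $X$ with sum zero on every bin. These objects may depend on $N$, but not on $Z$.

### 4.1. Near-minimizers for pure noise

Let $\mu(Z)$ be the minimum of $F(T;Z)$ over aligned pairs. For a deterministic $\delta\ge0$, put
$$\mathcal A(Z)=\{T\text{ aligned}:F(T;Z)\le\mu(Z)+\delta\}.$$

**Theorem 1.** *Suppose $\delta=o(\Delta)$, and fix $k\ge2$ and $\varepsilon>0$. With high probability, for every $T\in\mathcal A(Z)$, the projection $P_k$ of $T_X$ satisfies*
$$\|P_ku\|^2\le\Big(\frac1{Bk}+\varepsilon\Big)N .$$

The proof uses a regularized gradient of the criterion. Set $t=\Lambda^{-a}\max\{\sqrt{\delta/\Delta},\Lambda^{-1}\}$, so that
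$$\delta=o(tN^{3/2}),\qquad t=o(\Lambda^{-a}),\qquad t\ge\Lambda^{-4}.\tag{9}$$
Define
$$w(x)=p\,x\max(|x|,t)^{p-2},\qquad G_T=\sum_{\psi\in\Psi_T}w(\langle Z,\psi\rangle)\,\psi .$$
The function $w$ is odd and $2t^{p-2}$-Lipschitz. For $|x|\ge t$ it equals the derivative of $|x|^p$. Let $Z'$ be an independent copy of $Z$, and put
$$W(Z)=\mathbb E_{Z'}\max_{T\in\mathcal A(Z)}\langle G_T,Z'\rangle\ \ge0 .$$

*Proof.* Let $\eta=\varepsilon/(k+1)$. Choose a maximal set $\mathcal N(Z)\subset\mathcal A(Z)$ whose distinct members satisfy $D_k(T_X,T_X')\ge\eta N$.

By Lemma 4 below and Markov's inequality, $W(Z)=o(N^{3/2})$ with high probability. By Lemma 5 below, with high probability the matrices $G_T$, $T\in\mathcal N(Z)$, have pairwise distances at least $\gamma N$, for a constant $\gamma>0$. Applying (G3) to $Z'$ gives
$$\log\#\mathcal N(Z)\le C\,\frac{W(Z)^2}{\gamma^2N^2}=o(N).\tag{10}$$

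Now fix a tree, and let $\tilde u$ have independent uniform signs. Each $k$-cell $Q$ contributes to $\|P_k\tilde u\|^2$ an independent term with mean $1$ and values in $[0,\#Q]$. There are at most $N/(Bk)$ cells, and $\sum_Q(\#Q)^2\le kN$. Hoeffding's inequality gives
$$\mathbb P\Big(\|P_k\tilde u\|^2>\frac N{Bk}+\eta N\Big)\le e^{-2\eta^2N/k}.$$
The probability that $\tilde u$ has sum zero on every bin is at least $(N+1)^{-N^{2/3}}=e^{-o(N)}$. Conditioned on this event, the displayed probability is therefore at most $e^{-cN}$.

Take $\tilde u$ with this conditional law, independent of $Z$. By (10), a union bound over $\mathcal N(Z)$ applies. Maximality of $\mathcal N(Z)$ and (4) then give, with high probability,
$$\max_{T\in\mathcal A(Z)}\|P_k\tilde u\|^2\le\frac N{Bk}+(k+1)\eta N .$$

Finally, permutations of $X$ within bins preserve the family of aligned pairs and the law of $Z$. They act transitively on the possible values of $\tilde u$. The law of the maximum is thus the same for each of these values, including $u$. ∎

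**Lemma 4.** $\mathbb EW(Z)=o(N^{3/2})$.

*Proof.* Consider the remainder
$$R=\big|\sqrt{1-t^2}\,z+tz'\big|^p-|z|^p-t\,w(z)z' .$$
It has mean zero, since $\sqrt{1-t^2}\,z+tz'$ is standard Gaussian. We may assume $t\le1/2$.

If $|z|\ge4t(1+|z'|)$, the perturbation moves $z$ by at most $t^2|z|+t|z'|\le|z|/2$. Taylor's formula gives
$$|R|\le Ct^2|z|^{p-2}(z^2+z'^2).$$
If $|z|<4t(1+|z'|)$, bounding the three terms separately gives
$$|R|\le Ct^p(1+|z'|)^2 .$$
In both cases $|R|\le C(1+z^2+z'^2)$. For a small constant $\lambda_0$ we thus have $e^{\lambda_0|R|}\le Ce^{(z^2+z'^2)/4}$. Integrating over the two regions,
$$\mathbb E[R^2e^{\lambda_0|R|}]\le Ct^4\Big(1+\int_t^1x^{2p-4}\,dx\Big)+Ct^{2p+1}\le Ct^{2+1/a}.$$

Put $Z_t=\sqrt{1-t^2}\,Z+tZ'$. For every $T$,
$$F(T;Z_t)=F(T;Z)+t\langle G_T,Z'\rangle+R_T,$$
where $R_T$ is a sum of $N^2$ independent copies of $R$. By (G1) and Jensen's inequality, for $0<\lambda\le\lambda_0$,
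$$\mathbb E\max_T|R_T|\le\frac{2N\Lambda+1}{\lambda}+C\lambda N^2t^{2+1/a}.$$
Choose $\lambda^2=\Lambda/(Nt^{2+1/a})$, which tends to zero by (9). We obtain
$$\mathbb E\max_T|R_T|\le CtN^{3/2}(t\Lambda^a)^{1/(2a)}=o(tN^{3/2}).$$

For $T\in\mathcal A(Z)$ we have $F(T;Z_t)\ge\mu(Z_t)$ and $F(T;Z)\le\mu(Z)+\delta$. Hence
$$t\max_{T\in\mathcal A(Z)}\langle G_T,-Z'\rangle\le\mu(Z)-\mu(Z_t)+\delta+\max_T|R_T| .$$
Take expectations. The two minima cancel, because $Z_t$ and $Z$ have the same law. By symmetry of $Z'$ and (9), we get $t\,\mathbb EW(Z)=o(tN^{3/2})$. ∎

**Lemma 5.** *For fixed $k$ and $\eta>0$ there is $\gamma>0$ such that, with high probability, all pairs $T,T'$ with $D_k(T_X,T_X')\ge\eta N$ satisfy $\|G_T-G_{T'}\|\ge\gamma N$.*

*Proof.* Fix such $T,T'$. Let $w_j$ be the coefficients of $w$ in the orthonormal Hermite basis. Only odd $j$ occur. For unit vectors $\psi,\psi'$,
$$\mathbb E\big[w(\langle Z,\psi\rangle)w(\langle Z,\psi'\rangle)\big]=\sum_jw_j^2\langle\psi,\psi'\rangle^j .$$
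It follows that
$$\mathbb E\|G_T-G_{T'}\|^2=2\sum_jw_j^2\Big(N^2-\sum_{\psi\in\Psi_T,\ \psi'\in\Psi_{T'}}\langle\psi,\psi'\rangle^{j+1}\Big).$$

The term $j=1$ vanishes by Parseval's identity. For $j\ge3$ the inner sum is at most $q_Xq_Y$. Here $q_X=\sum_{h,h'}\langle h,h'\rangle^4\le N$, with $h,h'$ ranging over the two bases on $X$, and $q_Y\le N$ is defined likewise.

As $t\to0$, dominated convergence shows that $w$ tends to $p\operatorname{sgn}(x)|x|^{p-1}$ in Gaussian $L^2$. This limit is not linear, so $\sum_{j\ge3}w_j^2\ge c$ for large $N$. Therefore
$$\mathbb E\|G_T-G_{T'}\|^2\ge cN(N-q_X).\tag{11}$$

Let $h$ be a $k$-small Haar function of one tree that is absent from the other, and let $h'$ be a basis vector of the other. If $h'$ has at least $2k/B$ support points, (2) gives $\langle h,h'\rangle^2\le1/2$. This includes the constant vector. Otherwise $h,h'$ form one of finitely many configurations of nonparallel unit vectors, up to relabeling the points.

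In either case $\langle h,h'\rangle^2\le1-c_k$, for a constant $c_k>0$. Parseval's identity gives $\sum_{h'}\langle h,h'\rangle^4\le1-c_k$. One of the two trees has at least $\eta N/2$ such functions $h$. So $N-q_X\ge c_k\eta N/2$, and the expectation in (11) is at least $9\gamma^2N^2$ for some $\gamma>0$.

The map $Z\mapsto\|G_T-G_{T'}\|$ has Lipschitz constant at most $L=4t^{p-2}=\Lambda^{O(1)}$. By (G2), its mean is at least $2\gamma N$ for large $N$, and it falls below $\gamma N$ with probability at most $2e^{-\gamma^2N^2/(2L^2)}$. A union bound over the at most $e^{4N\Lambda}$ choices of $T,T'$ completes the proof. ∎

### 4.2. Optimal pairs in the presence of a signal

**Theorem 2.** *Suppose that the maximum of $\operatorname{cost}(T)$ over aligned pairs is $o(\Delta)$, and fix $A$. With high probability, every optimal pair $T^*$ that is $A$-nearly aligned has $\omega(T_X^*,u)=o(1)$.*

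*Proof.* Let $T'$ be the aligned pair obtained from $T^*$ by Lemma 1. The two tensor bases differ in $O(N^2/K)$ elements. Lemma 2 and (7) give
$$F(T';Z)\le F(T^*;Z)+CN^{3/2}\Lambda^{-7/2}\le\mu(Z)+\delta$$
for a deterministic $\delta=o(\Delta)$. Thus $T'\in\mathcal A(Z)$.

Fix $k$ and $\varepsilon$, and denote the projections of $T_X^*$ and $T_X'$ by $P^*$ and $P'$. By (4) and Theorem 1, with high probability,
$$\|P_K^*u\|^2\le\|P_k^*u\|^2\le\|P_k'u\|^2+O(kN/K)\le\Big(\frac1{Bk}+\varepsilon+o(1)\Big)N .$$
Since $k$ and $\varepsilon$ are arbitrary, the theorem follows. ∎

The same statement holds with $X$ and $Y$ exchanged.

## 5. Clustering

We return to the model (1), where $S=\theta\,u\otimes v$. For a given pair write $\omega_X=\omega(T_X,u)$ and $\omega_Y=\omega(T_Y,v)$.

### 5.1. The three regimes

**Theorem 3.** *Let $\theta_*=N^{(1-p)/(2p)}$. With high probability, every optimal pair for (1) satisfies the following.*

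1. *If $\theta\le N^{-1/4}\Lambda^{-2}$, then $\omega_X=o(1)$ and $\omega_Y=o(1)$.*
2. *If $\theta\ge N^{-1/4}\Lambda^{17}$ and $\theta=o(\theta_*\Lambda^{-a/p})$, then*
$$\max(\omega_X,\omega_Y)=1-o(1),\qquad\min(\omega_X,\omega_Y)=o(1).$$
3. *If $\theta\ge\theta_*\Lambda^9$, then $\omega_X=1-o(1)$ and $\omega_Y=1-o(1)$.*

For $p=1$, the upper condition in part 2 is $\theta=o(1/\log N)$.

*Proof.* Let $T^0$ be a dyadic pair whose first splits are the sign classes of $u$ and $v$. In its basis $S$ has one nonzero coefficient, so
$$\operatorname{cost}(T^0)\le C(\theta N)^p.\tag{12}$$
Let $T^*$ be optimal.

For part 1, (5) and Parseval's identity give $\operatorname{cost}(T)\le C\theta^2N^2=o(\Delta)$ for every $T$. When $\ell=s=0$, every pair is both aligned and nearly aligned. Apply Theorem 2 to each axis.

For part 2, we have $(\theta N)^p\le N^{(1+p)/2}\le N^{3/2}$. So (8) and (12) give $\operatorname{cost}(T^*)\le CN^{3/2}\Lambda^{1/2}$.

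Consider the coefficients of $S$ on products of two $K$-small Haar functions of $T^*$. Each has absolute value at most $\theta K$. By (3), their squares sum to $\theta^2N^2(1-\omega_X)(1-\omega_Y)$. For $|b|\le\theta K$, (5) gives $\kappa(b)\ge cb^2/\max(1,\theta K)^2$. Hence
$$\operatorname{cost}(T^*)\ge c\min(\theta^2,K^{-2})\,N^2(1-\omega_X)(1-\omega_Y).$$
Comparing the two bounds, for large $N$,
$$(1-\omega_X)(1-\omega_Y)\le C\Lambda^{1/2-34}\le K^{-4}.$$
At least one factor is therefore at most $K^{-2}$.

Suppose $1-\omega_Y\le K^{-2}$. A $K$-cell containing both signs of $v$ contributes at least $2$ to $\|v-P_Kv\|^2\le N/K^2$. Such cells thus cover at most $N/K$ points. So $T^*$ is $1$-nearly aligned for the levels $\ell=0$, $s=1$.

In a pair $T$ aligned at these levels, $v/\sqrt N$ is a Haar function of $T_Y$. The matrix $S$ then has at most $N$ nonzero coefficients, and their Euclidean norm is $\theta N$. By (5) and Hölder's inequality,
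$$\operatorname{cost}(T)\le CN^{1-p/2}(\theta N)^p=CN^{3/2}(\theta/\theta_*)^p=o(\Delta).$$
Theorem 2 yields $\omega_X=o(1)$. The case $1-\omega_X\le K^{-2}$ is symmetric, and both applications of Theorem 2 hold simultaneously with high probability.

For part 3, let $h$ be a $K$-small Haar function of $T_X^*$. As $h'$ ranges over the basis of $T_Y^*$, the coefficients $\langle S,h\otimes h'\rangle$ have Euclidean norm
$$b_h=\theta\sqrt N\,|\langle u,h\rangle|\le\theta\sqrt{KN}.$$
The function $x\mapsto\min(x,x^{p/2})$ is subadditive on $[0,\infty)$, and $\theta\sqrt{KN}\ge1$. By (5), these coefficients contribute to the cost at least
$$c\min(b_h^2,b_h^p)\ge c\,b_h^2\,(\theta\sqrt{KN})^{p-2}.$$
Summing over $h$ and using (3),
$$\operatorname{cost}(T^*)\ge c\,(1-\omega_X)K^{p/2-1}\theta^pN^{1+p/2}.$$
Together with (8) and (12), this gives
$$1-\omega_X\le CK^{1-p/2}\big(N^{p/2-1}+\Lambda^{1/2}(\theta_*/\theta)^p\big)\le o(1)+C\Lambda^{17/2-13p}.$$
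The right side tends to zero because $p\ge2/3$. The same argument applies to $\omega_Y$. ∎

### 5.2. Loss of the coherent part

For every $0<\alpha\le1$, the signal is $(4\theta,\alpha)$-Mixed Hölder with respect to $T^0$. With respect to an optimal pair, even a far larger constant allows no useful approximation.

**Corollary 1.** *Fix $0<\alpha\le1$ and $\varepsilon>0$, and let $\theta$ be as in part 1 or part 2 of Theorem 3. With high probability, every matrix $g$ that is $(\theta N^{\alpha-\varepsilon},\alpha)$-Mixed Hölder with respect to some optimal pair satisfies*
$$\|g-S\|\ge(1-o(1))\|S\| .$$

*Proof.* By symmetry assume $\omega_X=o(1)$. Put $f(x)=\sum_yg(x,y)v(y)$, so that $\|f\|\le\sqrt N\|g\|$. Pairing the positive and negative entries of $v$ expresses $f(x)-f(x')$ as a sum of $N/2$ mixed differences. Hence
$$\|f-P_Kf\|_\infty\le\theta N^{1-\varepsilon}K^\alpha=o(\theta N).$$
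Since $\|S\|=\theta N$,
$$|\langle g,S\rangle|\le\theta|\langle f,P_Ku\rangle|+\theta|\langle f-P_Kf,u\rangle|\le\sqrt{\omega_X}\,\|g\|\|S\|+o(\|S\|^2).$$
Expanding the square gives $\|g-S\|^2\ge(1-\omega_X-o(1))\|S\|^2$. ∎

In particular, in any decomposition of $M$ along optimal trees, a coherent part with such a constant approximates $S$ asymptotically no better than the zero matrix.

### 5.3. A criterion without this defect

The same trees and bases succeed at nearly the singular-vector threshold if they are ranked differently. Maximizing fourth powers is a known device in dictionary learning [11].

**Proposition 1.** *In the model (1), suppose $\theta\sqrt{N/\Lambda}\to\infty$. With high probability, every pair that maximizes $\sum_{\psi\in\Psi_T}\langle M,\psi\rangle^4$ has $\omega_X,\omega_Y=1-o(1)$.*

*Proof.* For fixed $T$, the $\ell_4$ norm of the coefficients of $Z$ is $1$-Lipschitz and has mean at most $3^{1/4}\sqrt N$. By (G2), with high probability it is at most $C\sqrt{N\Lambda}=o(\theta N)$ for all $T$.

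Comparison with $T^0$ shows that, in a maximizing basis, the coefficients of $S$ have $\ell_4$ norm at least $(1-o(1))\theta N$. Their $\ell_2$ norm is $\theta N$, so one coefficient has absolute value $(1-o(1))\theta N$. The corresponding product $h\otimes h'$ has $\langle u,h\rangle^2,\langle v,h'\rangle^2\ge(1-o(1))N$. Neither factor can be $K$-small, so each lies in the range of its $P_K$. ∎

## 6. Resolution

We now take $p=1$ and consider signals of constant amplitude with structure at all scales.

**Definition 4.** A matrix $S$ is *$(C_0,\alpha)$-regular* if there is a dyadic pair $T^0$ with the following properties.

1. The entries of $S$ are bounded by $C_0$, the matrix is $(C_0,\alpha)$-Mixed Hölder, and its rows and columns are $(C_0,\alpha)$-Hölder.
2. For each level $j$ and each $\tau>0$, all but at most $C_0\tau N$ points $x$ satisfy
$$\|S(x,\cdot)-S(x',\cdot)\|\ge\tau2^{-\alpha j}\sqrt N$$
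for every $x'$ outside the level-$j$ folder of $x$. The same holds with $X$ and $Y$ exchanged.

The second property is a nondegeneracy condition: the signal distinguishes the folders of $T^0$. Define the *resolution* of a pair $T$ by
$$r(T)=\frac1N\,\|S-(P_K\otimes P_K)S\|,$$
where the two projections are those of $T_X$ and $T_Y$. The first property gives $r(T^0)\le2C_0(K/N)^\alpha$.

**Theorem 4.** *Let $p=1$, and fix $1/4<\alpha\le1$, $C_0$ and $\varepsilon>0$. If $S$ is $(C_0,\alpha)$-regular, then with high probability every optimal pair for $S+Z$ satisfies*
$$r(T^*)\ge N^{-1/8-\varepsilon}.$$

*Proof.* We may assume $\varepsilon\le1/16$. Choose $\ell=s$ so that $\beta=2^{-\alpha\ell}$ satisfies
$$\tfrac12N^{-1/8-\varepsilon/2}\le\beta\le N^{-1/8-\varepsilon/2}.$$
Then $2^\ell\le\beta^{-4}\le N^{2/3}$ for large $N$.

We first bound the cost of an aligned pair. Divide the basis of each tree into groups. Group $0$ is the constant. For $1\le i\le\ell$, group $i$ consists of the Haar functions of level $i-1$. Group $\ell+1$ contains the rest. Group $i\le\ell$ has at most $2^i$ members. Each member of a group $i\ge1$ sums to zero on every level-$(i-1)$ folder of the reference tree.

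Subtracting averages over these folders and using property 1, we find that the coefficients of $S$ in the block $(i,j)$ have Euclidean norm at most $CN2^{-\alpha(i+j)}$. There are three kinds of blocks.

* For $i=j=\ell+1$, the bound $\kappa(b)\le Cb^2$ gives cost at most $CN^2\beta^4\le CN^{3/2-2\varepsilon}$.
* For $i\le\ell$ and $j=\ell+1$, the bound $\kappa(b)\le C|b|$ and Cauchy–Schwarz give cost at most
$$C\sqrt{2^iN}\cdot N2^{-\alpha i}\beta\le CN^{3/2}\max\big(\beta,\beta^{2-1/(2\alpha)}\big).$$
The transposed blocks obey the same bound.
* For $i,j\le\ell$, the same argument gives cost at most $CN2^{(1/2-\alpha)(i+j)}\le CN\beta^{-2}\le CN^{5/4+\varepsilon}$.

There are $O(\Lambda^2)$ blocks, and $2-1/(2\alpha)>0$. Every aligned pair thus has cost at most $N^{3/2-c}=o(\Delta)$.

Now suppose that an optimal pair has $r(T^*)<N^{-1/8-\varepsilon}$. Apply property 2 at level $\ell+1$, with $\tau=K^{-2}$. Consider a $K$-cell of $T_X^*$ that meets two level-$(\ell+1)$ folders of $T_X^0$. Either it contains an exceptional point, or it contains $x,x'$ with
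$$\|S(x,\cdot)-S(x',\cdot)\|\ge\tau\beta\sqrt N/2 .$$
In the second case it contributes at least $\tau^2\beta^2N/8$ to
$$\|S-(P_K\otimes I)S\|^2\le N^2r(T^*)^2 .$$
The number of such cells, of either kind, is therefore at most
$$C_0\tau N+\frac{8Nr(T^*)^2}{\tau^2\beta^2}\le\frac{C_0N}{K^2}+32K^4N^{1-\varepsilon}\le\frac{(C_0+1)N}{K^2}.$$
They cover at most $(C_0+1)N/K$ points. The same holds on $Y$, so $T^*$ is $(C_0+1)$-nearly aligned.

Let $u$ be $+1$ on one subfolder of each bin of $T_X^0$ and $-1$ on the other. It is constant on every cell that we did not count, so $\omega(T_X^*,u)\ge1-(C_0+1)/K$. By Theorem 2, with high probability no optimal pair has both of these properties. ∎

Both examples of §1.2 are regular. Take $X$ and $Y$ to be the centers of the uniform grid cubes in two unit cubes of $\mathbb R^d$, with $N$ a power of $2^d$. Build $T^0$ by bisecting the coordinates cyclically. Level-$j$ folders are then boxes with sides comparable to $2^{-j/d}$, so any smooth kernel has property 1 with $\alpha=1/d$.

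Only $O(\tau N)$ points lie within $\tau2^{-j/d}$ of the boundary of their box. Property 2 therefore follows from
$$\|S(x,\cdot)-S(x',\cdot)\|\ge c\sqrt N\,|x-x'|\tag{13}$$
and its transpose.

For $S(x,y)=xy$ on $[0,1]^2$, inequality (13) is immediate. For $S(x,y)=|x-y|^{-1}$ on separated cubes in $\mathbb R^3$, the difference $|S(x,y)-S(x',y)|$ is comparable to $|(x-x')\cdot(x+x'-2y)|$. This is the modulus of an affine function of $y$ whose gradient has length $2|x-x'|$, which gives (13). Multiplying $S$ by a positive constant only changes $C_0$, so Theorem 4 applies at any fixed positive noise level.

For comparison, when $S(x,y)=xy$ the average of $M(x,\cdot)$ is $x/2+O(\sqrt{\Lambda/N})$, simultaneously for all $x$ with high probability. Sorting both axes by their averages and splitting dyadically therefore gives $r(T)=O(\sqrt{\Lambda/N})$.

## 7. Conclusion

An algorithm that minimized the coherency criterion exactly would not settle the problem of organizing noisy matrices. For balanced binary trees and the checkerboard model, we located both thresholds of such an algorithm up to logarithmic factors. Between them it gives up the geometry of one axis in order to fit the noise. For regular signals of exponent above $1/4$, the $\ell_1$ version has resolution no better than $N^{-1/8-o(1)}$.

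These results concern the trees that the criterion selects. They do not rule out denoising by thresholding in the selected basis, and they do not analyze the heuristics of [7], which need not reach the minimum. We have not treated trees with larger branching, closed the logarithmic gaps in Theorem 3, or shown that the exponent $1/8$ is attained.
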